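\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Wis}{\operatorname{Wis}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Debiasing Analytic Functions of Private Matrices in Postprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
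A curator publishes $k$ symmetric $d\times d$ matrices of statistics once, with noise, and an analyst wants an exactly unbiased estimate of a nonlinear function $F$ of them. General debiasing formulas treat one coordinate at a time, and their variance and running time can be exponential in the number of coordinates. We remove both costs for analytic functions.

The noise is a difference of Wishart matrices. It gives $\epsilon$-differential privacy for queries of nuclear-norm sensitivity one, and it includes the Laplace mechanism as the case $d=1$. Suppose that $F$ extends holomorphically, with a mild growth bound, to a known complex domain. Our estimator evaluates $F$ at no more than two complex points. It is exactly unbiased at every input whose spectral-norm distance from the boundary of that domain is at least $C(d+\log k)/\epsilon$. At such inputs its error is the linearized error plus a second-order remainder. For $\epsilon\le1$, no single $\epsilon$-private release can serve all bounded holomorphic functions at a distance of smaller order, even if bias is allowed.

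In particular, one private Gram matrix of records in the unit ball yields exactly unbiased regression coefficients, inverse matrices and principal projectors, provided the relevant eigenvalue or eigengap is at least $Cd/\epsilon$. For the inverse and $\epsilon\le1$, the Frobenius error is minimax optimal up to a constant among all $\epsilon$-private mechanisms. With independent Laplace noise on the entries, in contrast, every unbiased estimator of the inverse has variance $e^{\Omega(d^2)}/\lambda^2$ at the matrix $\lambda I$ when $d\ge3$ and $\lambda\le d^2/(64\epsilon)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Under differential privacy (DP) \cite{DMNS}, a curator often publishes a noisy table of low-sensitivity statistics and leaves the analysis to its users. A standard example is the Gram matrix $A=\sum_{x\in D}xx^\top$ of a dataset $D\subset\R^d$. It determines every linear regression of one attribute on others, as well as the principal components. These are nonlinear functions of $A$, so evaluating them at the noisy matrix introduces bias. The bias persists when estimates from many sites or studies are averaged.

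Calmon, Du, Dwork, Finley and Franguridi \cite{Calmon} solved the one-dimensional problem for Laplace noise of scale $b$. For twice-differentiable tempered $f$, applying $f-b^2f''$ to the noisy statistic removes the bias. They handle singular functions such as $1/q$ by modifying them outside a known range. Least squares is one of their motivating examples, and they ask about multivariate queries and other noise distributions.

Later work treats several statistics by composing univariate formulas. Hillebrand, Imola, Pagh and Sejer \cite{HIPS} debias every subexponential function of $k$ counts under discrete Laplace noise. Their estimator uses $3^k$ function values in general, and its variance can be exponential in $k$. They give faster algorithms for several structured functions and ask which functions can be debiased in polynomial time and with good variance. Du, Finley and Franguridi \cite{DFF} prove a composition theorem for different and adaptively chosen noise distributions. That theorem establishes unbiasedness but does not bound the variance.

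For matrices, the coordinatewise approach meets a real obstruction. We show that with independent Laplace noise on the entries of $A$, \emph{every} unbiased estimator of $A^{-1}$ has exponentially large variance until the eigenvalues reach order $d^2/\epsilon$. Yet $A$ can be released with spectral error $O(d/\epsilon)$ \cite{dN,dNM}. It is therefore natural to ask whether some release permits exact debiasing as soon as the signal exceeds this optimal noise level.

We prove that it does, for all analytic functions at once. The release is $Y=A+Z_+-Z_-$, where $Z_\pm$ are independent Wishart matrices. The analyst adds two more Wishart matrices $X_\pm$, which brings the total noise to $\Xi_+-\Xi_-$, with $\Xi_\pm=Z_\pm+X_\pm$. Together with each $X_\pm$, the analyst draws a complex matrix $X'_\pm$. Conditionally on the unknown $\Xi_\pm$, every polynomial in $X'_\pm$ has the mean it would have if $X'_\pm$ were equal to $\Xi_\pm$. Subtracting $X'_+-X'_-$ thus undoes the noise for polynomials.

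The main difficulty is that pure DP forces the noise to be unbounded, while functions such as $A^{-1}$ have singularities. Simply discarding bad outcomes would restore the bias. We construct a weight, computed without knowledge of the privacy noise, whose conditional mean is \emph{exactly} zero whenever the total noise is large. The weight is also exponentially close to one in mean square, so it adds almost no variance.

The use of complex noise to cancel real noise goes back to Stefanski \cite{Stefanski}, who treated entire functions under Gaussian noise. Woolsey and Huang \cite{WH} adapt that idea to non-Gaussian measurement error. Koltchinskii and Zhilova \cite{KZ} obtain efficient estimators of smooth functionals in high-dimensional Gaussian models by reducing the bias without removing it. Wishart noise has been studied in DP before \cite{JXZ,Sheffet}, and the spectral error $O(d/\epsilon)$ of the release itself is already attained in \cite{dN}. Our contribution is what can be done with the release afterwards.

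Our results are as follows.
\begin{enumerate}
\item For $k$ blocks of size $d$, we debias every holomorphic function satisfying a mild growth bound, at all inputs that are at least a constant multiple of the noise level away from the boundary of its domain (Theorem~\ref{thm:main}). Two function evaluations suffice. The error is the linearized error plus a second-order remainder.
\item One Gram matrix of unit-ball records then gives exactly unbiased regressions, inverses and principal projectors, when the relevant eigenvalue or eigengap is at least $Cd/\epsilon$ (Corollary~\ref{cor:gram}). The case $d=1$ covers the ordinary Laplace mechanism on $k$ counts, at distance $C\ln(ek)/\epsilon$ (Corollary~\ref{cor:counts}). This gives a large class of functions with both properties sought in \cite{HIPS}.
\item For pure DP with $\epsilon\le1$, the distance $(d+\ln k)/\epsilon$ is optimal for a release that must serve all such functions, and our Frobenius error for the inverse is minimax optimal (Theorem~\ref{thm:lower}). Entrywise Laplace noise needs eigenvalues larger by a factor of order $d$ (Theorem~\ref{thm:entrywise}).
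\end{enumerate}

\section{Differential Privacy, Matrix Laplace Noise, and Margins}
\label{sec:prelim}

\begin{definition}
Two datasets are \emph{neighbors} if one is obtained by adding a record to the other. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. We write $\epsilon$-DP when $\delta=0$.
\end{definition}

Let $\Sym$ be the space of real block-diagonal matrices with $k$ symmetric $d\times d$ blocks, and let $\Sym_\C=\Sym+i\Sym$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The open spectral-norm ball in $\Sym_\C$ with center $V$ and radius $r$ is $B(V,r)$. For a random scalar, vector or matrix, $\|\xi\|_{L^p}=(\E\|\xi\|^p)^{1/p}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The dataset is fixed, so expectations are over the noise and the analyst's own randomness.

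Fix a scale $b>0$. For an integer $a\ge(d+1)/2$, let $\Wis(a)$ be the law of $\frac b2GG^\top$, where $G$ is a $d\times2a$ standard Gaussian matrix.

\begin{definition}
Fix an integer $m\ge(d+1)/2$. \emph{Matrix Laplace noise} is $Z=Z_+-Z_-$, where the $2k$ blocks of $Z_+,Z_-\in\Sym$ are independent with law $\Wis(m)$. For a query value $A\in\Sym$, the release is $Y=A+Z$. We set
\[
N=m+d+\lceil\ln k\rceil .
\]
\end{definition}

When $d=m=1$, the blocks of $Z$ are independent Laplace variables of scale $b$. In general $\E\|Z\|\le CNb$, and for small $S\in\Sym$,
\begin{equation}\label{eq:mgf}
\E e^{\tr SZ}=\det(I-b^2S^2)^{-m}.
\end{equation}
In particular, $\Var(\tr SZ)=2mb^2\|S\|_F^2$ for every $S\in\Sym$.

\begin{proposition}\label{prop:privacy}
Suppose the query changes by at most $1$ in nuclear norm between neighbors.
\begin{enumerate}
\item The release $Y$ is $(1/b)$-DP.
\item If $k=1$, $m=2d$ and $\epsilon,\delta\in(0,1)$, then $Y$ is $(\epsilon,\delta)$-DP for
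\[
b=\epsilon^{-1}\min\Big\{1,\sqrt{8\ln(2.5/\delta)/d}\Big\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof} See Appendix~\ref{app:privacy}. \end{proof}

We next describe the estimands. Let $r_0=C_0Nb$, where $C_0$ is a large absolute constant fixed in Appendix~\ref{app:main}.

\begin{definition}\label{def:margin}
Let $\rho:\Sym\to[0,\infty)$ be $1$-Lipschitz in the spectral norm. Let $F$ be a scalar-, vector- or matrix-valued function that is holomorphic on $\bigcup_{V\in\Sym}B(V,\rho(V))$ and real at real points. We call $\rho$ a \emph{margin} for $F$. The pair $(F,\rho)$ is \emph{admissible} if
\[
M(A)=\sup\Big\{\|F(Q)\|\,e^{-\|V-A\|/r_0}\ :\ V\in\Sym,\ \rho(V)\ge r_0/2,\ Q\in B(V,\rho(V))\Big\}
\]
is finite for some, and hence every, $A\in\Sym$.
\end{definition}

For example, the distance to the complement of a proper open domain of holomorphy is a margin. The domain need not be convex or connected. Every bounded $F$ is admissible, with $M(A)\le\sup\|F\|$. The exponential factor permits growth and makes $M(A)$ reflect the size of $F$ near $A$.

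\section{Unbiased Estimation of Polynomials with Matrix Laplace Noise}
\label{sec:poly}

Let $\partial$ be the symmetric matrix of partial derivatives, normalized so that $\partial e^{\tr SX}=Se^{\tr SX}$. By \eqref{eq:mgf}, deconvolution gives the debiasing operator
\begin{equation}\label{eq:operator}
\det(I-b^2\partial^2)^m
\end{equation}
on polynomials. For a single Laplace variable, this is the formula of \cite{Calmon}. In general it has order $2mdk$, and expanding it is impractical. We represent it as an expectation.

\begin{definition}\label{def:pair}
Let $H$ and $G$ be independent standard Gaussian matrices of sizes $d\times(d+2m)$ and $d\times d$, and let $P=(HH^\top)^{1/2}$. A \emph{correction pair} is
\[
X=\tfrac b2\,(P^2+GG^\top),\qquad X'=\tfrac b2\,\big(2P^2+i(GP+PG^\top)\big).
\]
\end{definition}

Here $X\sim\Wis(d+m)$. Putting $U=\sqrt{b/2}\,[P,G]$, we have
\begin{equation}\label{eq:factor}
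X=UU^\top,\qquad X'=UJU^\top,\qquad J=\begin{pmatrix}2I&iI\\ iI&0\end{pmatrix},\qquad \|J-I\|=2 .
\end{equation}
Hence $\|X'-X\|\le2\|X\|$ and $\|X'\|\le3\|X\|$.

\begin{theorem}\label{thm:poly}
Let $Z_0\sim\Wis(m)$ be independent of a correction pair $(X,X')$, and let $\Xi=X+Z_0$. For every polynomial $\Phi$ in the entries of a symmetric matrix,
\[
\E[\Phi(X')\mid\Xi]=\Phi(\Xi).
\]
\end{theorem}

\begin{proof} See Appendix~\ref{app:poly}. \end{proof}

From now on, $(X_+,X'_+)$ and $(X_-,X'_-)$ denote block-diagonal matrices built from $2k$ independent correction pairs, independent of $Z_\pm$. Define
\begin{equation}\label{eq:W}
W=(X_+-X'_+)-(X_--X'_-),\qquad \Xi_\pm=X_\pm+Z_\pm .
\end{equation}
Then $Y+W=A+(\Xi_+-X'_+)-(\Xi_--X'_-)$. Conditioning on $\Xi_\pm$ shows that $\Phi(Y+W)$ is unbiased for $\Phi(A)$ for every polynomial $\Phi$ on $\Sym_\C$.

\section{Extension to Functions with Singularities}
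\label{sec:main}

To pass from polynomials to holomorphic functions, we need a version of Theorem~\ref{thm:poly} in which all the matrices are bounded. Define
\[
\psi(z)=\sum_{j=0}^{N-1}\binom{2N-1}{j}z^j(1-z)^{2N-1-j},\qquad \chi_R(Q)=\det\psi(Q/R)\quad(R>0).
\]
The polynomial $\psi$ is divisible by $(1-z)^N$. The polynomial $1-\psi$ is the complementary sum over $N\le j\le2N-1$, so
\begin{equation}\label{eq:psi}
|1-\psi(z)|\le(16|z|)^N\qquad(|z|\le3).
\end{equation}

\begin{lemma}[Exact cutoff]\label{lem:cutoff}
In the setting of Theorem~\ref{thm:poly}, for every $R>0$ and every polynomial $\Phi$,
\[
\E\big[\one\{X\prec RI\}\,\chi_R(X')\,\Phi(X')\,\big|\,\Xi\big]=\one\{\Xi\prec RI\}\,\chi_R(\Xi)\,\Phi(\Xi).
\]
\end{lemma}

The indicator on the left is known to the analyst, while the one on the right involves the privacy noise. When $\Xi\not\prec RI$, the outcomes with $X\prec RI$ cancel exactly. For all the blocks together, we use the weight
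\begin{equation}\label{eq:omega}
\omega=\one\{X_+\prec RI,\ X_-\prec RI\}\,\chi_R(X'_+)\,\chi_R(X'_-),\qquad c_R=\E\omega .
\end{equation}

To avoid computing $c_R$, we estimate $1/c_R$ by a randomly truncated geometric series, a standard device \cite{RG}. Let $\omega_1,\omega_2,\dots$ be independent copies of $\omega$. Let $\tau\ge0$ be an independent integer with $\Pr[\tau\ge j]=2^{-j}$, and put
\begin{equation}\label{eq:kappa}
\kappa=\sum_{j=0}^{\tau}2^j\prod_{i=1}^j(1-\omega_i).
\end{equation}

\begin{lemma}[The weight is close to one]\label{lem:weight}
There is an absolute constant $C_1$ such that, for $R\ge4C_1Nb$, we have $|c_R-1|\le1/8$, $\E\kappa=1/c_R$, and
\[
\|\kappa\omega-1\|_{L^8}\le12\,(C_1Nb/R)^N .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:ext}. Algorithm~\ref{alg:main} combines them. It uses both $W$ and $-W$, so that the analyst's randomness cancels to first order.

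\begin{algorithm}[ht]
\caption{Debiasing a holomorphic function}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Debias}{release $Y$, admissible pair $(F,\rho)$}
\State $R\gets\max\{r_0,\rho(Y)\}/8$
\State Draw $(X_\pm,X'_\pm)$ and form $W$ and $\omega$ by \eqref{eq:W} and \eqref{eq:omega}
\State Draw $\kappa$ by \eqref{eq:kappa}, with fresh randomness and the same $R$
\For{$\sigma\in\{+,-\}$}
\State $V_\sigma\gets Y+\sigma(X_+-X_-)$
\State $t_\sigma\gets F(Y+\sigma W)$ \textbf{if} $\omega\ne0$ and $\rho(V_\sigma)\ge7R$, \textbf{else} $0$
\EndFor
\State \textbf{output} $g=\Re\big[\kappa\,\omega\,(t_++t_-)/2\big]$
\EndProcedure
\end{algorithmic}
\end{algorithm}

If $\omega\ne0$, then $\|Y+\sigma W-V_\sigma\|=\|X'_+-X'_-\|<6R$. Thus $F$ is only evaluated inside its domain. The algorithm makes at most two calls to $F$ and three to $\rho$. The remaining work is an expected $\mathrm{poly}(k,d,m)$ number of arithmetic operations, random draws and matrix square roots.

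\begin{theorem}[Main theorem]\label{thm:main}
Let $(F,\rho)$ be admissible, and let $A\in\Sym$ satisfy $r:=\rho(A)\ge C_0Nb$. Write $M=M(A)$. On input $Y=A+Z$, the output of Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item It is exactly unbiased: $\E g=F(A)$.
\item $\|g-F(A)\|_{L^2}\le CM\,Nb/r$.
\item If $F$ is scalar-valued, then
\[
\big\|g-F(A)-\tr(\nabla F(A)Z)\big\|_{L^2}\le CM\,\frac{N^{3/2}b^2}{r^2}.
\]
The linear term has variance $2mb^2\|\nabla F(A)\|_F^2$, and $\Var g\le CM^2Nb^2/r^2$.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
In high dimension, debiasing matters even for a single estimate. Take $k=1$, $m=2d$, $A=\lambda I$ and $F(A)=(A^{-1})_{11}$. The linear term in the plug-in error has standard deviation $2\sqrt d\,b/\lambda^2$. The quadratic term has mean $2d(d+1)b^2/\lambda^3$, which is the larger of the two until $\lambda$ reaches order $d^{3/2}b$. The remainder in Theorem~\ref{thm:main} is only $O(d^{3/2}b^2/\lambda^3)$. It is negligible compared with the linear term as soon as $\lambda/(db)$ is large.
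\end{remark}

\section{Application to Regression, Principal Components, and Counts}
\label{sec:apps}

Let $A=\sum_{x\in D}xx^\top$ with $\|x\|\le1$, and take $k=1$ and $m=2d$. By Proposition~\ref{prop:privacy}, we may use $b=1/\epsilon$ for pure DP. Under $(\epsilon,\delta)$-DP, we may take $db=O(\sqrt{d\ln(2.5/\delta)}/\epsilon)$. All the following estimates come from the same release, and the curator need not know which will be wanted.

\begin{corollary}\label{cor:gram}
There are estimators, computed from $Y$ by Algorithm~\ref{alg:main}, with the following properties. Here $u$ and $v$ are arbitrary fixed real unit vectors.
\begin{enumerate}
\item \emph{Regression.} Fix covariates $\mathcal I\subset\{1,\dots,d\}$ and a response $j\notin\mathcal I$. Let $\beta=A_{\mathcal{II}}^{-1}A_{\mathcal Ij}$. If $\lambda=\lambda_{\min}(A_{\mathcal{II}})\ge Cdb$, then $\E\hat\beta=\beta$ and
\[
\E\|\hat\beta-\beta\|^2\le C(1+\|\beta\|^2)\frac{d^2b^2}{\lambda^2},\qquad
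\Var(u^\top\hat\beta)\le C(1+\|\beta\|^2)\frac{db^2}{\lambda^2}.
\]
\item \emph{Inverse.} If $\lambda=\lambda_{\min}(A)\ge Cdb$, then $\E\hat\Theta=A^{-1}$ and
\[
\E\|\hat\Theta-A^{-1}\|^2\le C\frac{d^2b^2}{\lambda^4},\qquad
\Var(u^\top\hat\Theta v)\le C\frac{db^2}{\lambda^4},\qquad
\E\|\hat\Theta-A^{-1}\|_F^2\le C\frac{d^3b^2}{\lambda^4}.
\]
\item \emph{Principal components.} Fix $1\le j<d$, and let $\Pi$ be the projector onto the top $j$ eigenvectors of $A$. If $\gamma=\lambda_j(A)-\lambda_{j+1}(A)\ge Cdb$, then $\E\hat\Pi=\Pi$ and
\[
\E\|\hat\Pi-\Pi\|^2\le C\frac{d^2b^2}{\gamma^2},\qquad \Var(u^\top\hat\Pi v)\le C\frac{db^2}{\gamma^2}.
\]
\end{enumerate}
The estimators do not need to know $\lambda$, $\gamma$, $\|\beta\|$ or the size of the dataset.
\end{corollary}

\begin{proof} See Appendix~\ref{app:apps}. \end{proof}

As is usual for unbiased estimators, the outputs can leave the natural range. For instance, $\hat\Pi$ need not be a projector.

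At the other extreme, $d=m=1$ gives a result for the ordinary Laplace mechanism. The spectral norm is then the $\ell_\infty$ norm, and $N=2+\lceil\ln k\rceil$.

\begin{corollary}\label{cor:counts}
Let $q\in\R^k$ be released with independent Laplace noise of scale $b$. Let $F$ be scalar-valued, with margin $\rho$ and $|F|\le M$. If $\rho(q)\ge Cb\ln(ek)$, then two evaluations of $F$ give an unbiased estimate of $F(q)$ with variance at most $CM^2b^2\ln(ek)/\rho(q)^2$.
\end{corollary}

This is immediate from Theorem~\ref{thm:main}. It also applies to integer counts with discrete Laplace noise, since that release can be postprocessed into continuous Laplace noise at the same privacy level \cite[Theorem~10]{HIPS}.

\section{Lower Bounds}
\label{sec:lower}

We first compare with arbitrary purely private mechanisms. In the next theorem, a record is a pair $(i,x)$ with $\|x\|\le1$, and it contributes $xx^\top$ to block $i$ of $A$.

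\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item Let $r>0$, and suppose an $\epsilon$-DP release has the following property. For every scalar $F$ with $|F|\le1$ and margin $\rho$, some estimator based on the release has root mean squared error at most $1/2$ on all datasets with $\rho(A)\ge r$. Then $r\ge c(d+\ln k)/\epsilon$.
\item Let $k=1$ and $\lambda\ge Cd/\epsilon$. Every $\epsilon$-DP estimator $\hat\Theta$, biased or not, satisfies
\[
\sup_{D:\ \lambda I\preceq A\preceq2\lambda I}\E\|\hat\Theta-A^{-1}\|_F^2\ge c\,\frac{d^3}{\epsilon^2\lambda^4}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} and Corollary~\ref{cor:gram}, with $m=2d$ and $b=1/\epsilon$, match both bounds up to constants. Part~1 concerns the whole class of functions, and its hard instances have disconnected domains. A particular function may be estimable at a smaller margin.

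We next show that the choice of noise matters. Under Gaussian noise, an estimator with finite variance has a mean that extends to an entire function of $A$. Hence no such estimator is unbiased for $A^{-1}$ on an open set. Entrywise Laplace noise avoids this classical obstruction but meets a quantitative one.

\begin{theorem}\label{thm:entrywise}
Let $k=1$, $d\ge3$, $\lambda>0$ and $\ell=\lfloor(d-1)/2\rfloor$. Suppose the entries of $A$ on and above the diagonal receive independent Laplace noise of scale $s$. If a possibly randomized estimator $g$ is unbiased for $(A^{-1})_{11}$ on a neighborhood of $\lambda I$, then at $A=\lambda I$,
\[
\Var g\ge\frac1{\lambda^2}\Big(\frac{\ell s}{4\lambda}\Big)^{2\ell(2\ell+1)}.
\]
If the release is $\epsilon$-DP for unit-ball records and $\lambda\le d^2/(64\epsilon)$, then $\Var g\ge4^{d^2/8}/\lambda^2$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

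\section{Conclusions and Future Work}

For admissible holomorphic functions, exact debiasing needs only two function evaluations and a margin proportional to the noise level. Under pure DP, this margin is the best possible for a general-purpose release. A single noisy Gram matrix therefore supports unbiased versions of the standard linear analyses, whenever their eigenvalue conditions hold.

Several questions remain. We have not optimized the constants, and the value of $C_0$ given by our proof is large. Sharp constants would matter for small datasets. We give no guarantee below the margin threshold, where one could seek the best tradeoff between bias and variance. Our proof also uses the determinant in \eqref{eq:mgf}. It would be interesting to know whether higher moment tensors admit a release with an exact cutoff of the same kind.

\appendix

\section{Previously Known Results}
\label{app:known}

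\begin{fact}[Wishart law, {\cite[Section~3.2]{Muirhead}}]\label{fact:wishart}
The law $\Wis(a)$ has density proportional to $\det(X)^{a-(d+1)/2}e^{-\tr X/b}$ on $X\succ0$. Its moment generating function is $\det(I-bS)^{-a}$ for $S\prec I/b$.
\end{fact}

\begin{fact}[Symmetric Cayley identity, \cite{CSS}]\label{fact:cayley}
For a symmetric matrix $X\succ0$, $s\in\C$, and index sets $\mathcal I,\mathcal J$ of common size $j$,
\[
\det(\partial_{\mathcal{IJ}})\det(X)^s=\pm\,s\big(s+\tfrac12\big)\cdots\big(s+\tfrac{j-1}2\big)\det(X)^{s-1}\det(X_{\mathcal I^c\mathcal J^c}),
\]
where the sign depends only on $\mathcal I$ and $\mathcal J$.
\end{fact}

\begin{fact}[Gaussian estimates, \cite{DS,Ledoux}]\label{fact:gauss}
A locally Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\Var\varphi\le\E\|\nabla\varphi\|^2$. If $\varphi$ is $1$-Lipschitz, then $\Pr[\varphi>\E\varphi+t]\le e^{-t^2/2}$ and $\|\varphi-\E\varphi\|_{L^p}\le C\sqrt p$. A $d\times n$ standard Gaussian matrix $G$ with $n\ge d$ satisfies $\E\|G\|\le\sqrt n+\sqrt d$ and $\Pr[\sigma_{\min}(G)\le\sqrt n-\sqrt d-t]\le e^{-t^2/2}$.
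\end{fact}

\begin{fact}[Araki--Yamagami inequality, \cite{AY}]\label{fact:AY}
For real matrices $H_1,H_2$ of the same size, $\|(H_1H_1^\top)^{1/2}-(H_2H_2^\top)^{1/2}\|_F\le\sqrt2\,\|H_1-H_2\|_F$.
\end{fact}

\begin{fact}[Gaussian mechanism, {\cite[Theorem~A.1]{DR}}]\label{fact:GM}
For $\epsilon,\delta\in(0,1)$, isotropic Gaussian noise of standard deviation $\sqrt{2\ln(1.25/\delta)}/\epsilon$ makes a query of Euclidean sensitivity one $(\epsilon,\delta)$-DP.
\end{fact}

\begin{fact}[Consequence of the BEST theorem, \cite{BEST}]\label{fact:best}
A connected directed graph on $n$ vertices in which every in-degree and out-degree equals $\ell\ge1$ has at least $((\ell-1)!)^n$ Euler circuits.
\end{fact}

\section{Proof for Section~\ref{sec:prelim}}
\label{app:privacy}

\begin{proof}[Proof of Proposition~\ref{prop:privacy}]
For part~1, consider one block. The function $h(X)=\det(X)^{m-(d+1)/2}\one\{X\succ0\}$ is nondecreasing in the semidefinite order, since its exponent is nonnegative. The density of the noise is
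\[
p(Z)\propto e^{-\tr Z/b}\int h(X+Z)\,h(X)\,e^{-2\tr X/b}\,dX .
\]
Thus $p(Z)e^{\tr Z/b}$ is nondecreasing. Since $p(Z)=p(-Z)$, the function $p(Z)e^{-\tr Z/b}$ is nonincreasing. For $\Delta\succeq0$, it follows that $|\ln p(Z+\Delta)-\ln p(Z)|\le\tr\Delta/b$. Splitting a symmetric $\Delta$ into its positive and negative parts gives the bound $\|\Delta\|_*/b$. Summing over the blocks proves part~1.

For part~2, if the minimum equals $1$, part~1 applies. Otherwise $e^{-d/8}\le\delta/2$. Rotating the two Gaussian matrices that define $Z$ gives $Z=\frac b2(GH^\top+HG^\top)$, with $G,H$ independent $d\times4d$ standard Gaussian matrices. Given $H$, the noise is Gaussian and
\[
\Var(\tr SZ\mid H)=b^2\|SH\|_F^2\ge b^2\sigma_{\min}(H)^2\|S\|_F^2 .
\]
By Fact~\ref{fact:gauss}, $\sigma_{\min}(H)\ge\sqrt d/2$ except with probability $e^{-d/8}$. For such $H$, the noise is an isotropic Gaussian of standard deviation $b\sqrt d/2=\sqrt{2\ln(2.5/\delta)}/\epsilon$, plus independent noise. The Frobenius sensitivity is at most one, so Fact~\ref{fact:GM} gives $(\epsilon,\delta/2)$-DP conditionally on $H$. Averaging over $H$ finishes the proof.
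\end{proof}

\section{Proof for Section~\ref{sec:poly}}
\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We first show that, for small real symmetric $\Theta$ and $S$,
\begin{equation}\label{eq:joint}
\E e^{\tr\Theta X+\tr SX'}=\det(I-b\Theta)^m\det(I-b\Theta-bS)^{-(d+2m)}.
\end{equation}
By scaling, take $b=1$, and put $K=I-\Theta$. The exponent on the left is
\[
\tfrac12\tr\big((\Theta+2S)P^2\big)+\tfrac12\tr(G^\top\Theta G)+i\tr(G^\top SP).
\]
Integrating over $G$ replaces the exponential of the last two terms by
\[
\det(K)^{-d/2}\exp\big(-\tfrac12\tr(SK^{-1}SP^2)\big).
\]
Integrating over $H$, with $P^2=HH^\top$, then gives
\[
\det(K)^{-d/2}\det(K-2S+SK^{-1}S)^{-(d+2m)/2}.
\]
Since $K-2S+SK^{-1}S=(K-S)K^{-1}(K-S)$, this is \eqref{eq:joint}.

The sum $\Xi$ has law $\Wis(d+2m)$. Differentiating \eqref{eq:joint} in $S$ at zero therefore gives, for each polynomial $\Phi$,
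\begin{equation}\label{eq:fourier}
\E\big[e^{\tr\Theta X}\Phi(X')\big]=\det(I-b\Theta)^m\,\E\big[e^{\tr\Theta\Xi}\Phi(\Xi)\big].
\end{equation}
Because $\|X'\|\le3\|X\|$, both sides are holomorphic on $\{\Re\Theta\prec I/b\}$. So \eqref{eq:fourier} holds for all purely imaginary symmetric $\Theta$. Multiplying by $\E e^{\tr\Theta Z_0}=\det(I-b\Theta)^{-m}$ yields $\E[e^{\tr\Theta\Xi}\Phi(X')]=\E[e^{\tr\Theta\Xi}\Phi(\Xi)]$. The theorem follows from uniqueness of Fourier transforms.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\label{app:ext}

\subsection{The Exact Cutoff}

In this subsection there is one block. Let $L=\det(I+b\partial)$ and $\mathcal K=\{X:0\prec X\prec RI\}$. The operator $L^m$ has order $md$. The next lemma shows that vanishing of order greater than $m$ is nevertheless enough to rule out boundary terms.

\begin{lemma}\label{lem:boundary}
Let $\Psi$ be a smooth function on the real symmetric matrices, and let $s,t>m$. On $\mathcal K$, define $u=\det(X)^s\det(RI-X)^t\,\Psi(X)$. Then
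\[
L^m(\one_{\mathcal K}u)=\one_{\mathcal K}\,L^mu
\]
as distributions, where the derivatives on the right are taken pointwise in $\mathcal K$.
\end{lemma}

\begin{proof}
Allow $s$ and $t$ to be complex. By the product rule, $L$ acts on $u$ as $\det(b\partial_1+b\partial_2+I+b\partial_3)$, where $\partial_i$ differentiates only the $i$th factor. All these operators commute. Expand the determinant as a signed sum of products of minors of $b\partial_1$, $b\partial_2$ and $I+b\partial_3$. By Fact~\ref{fact:cayley}, each term lowers the exponents of the first two factors by at most one. Iterating $m$ times gives
\[
L^mu=\det(X)^{s-m}\det(RI-X)^{t-m}\,\Psi_{s,t}(X),
\]
where $\Psi_{s,t}$ is a polynomial in $(s,t)$ whose coefficients are smooth functions of $X$.

Let $\varphi$ be a test function, and let $L^*=\det(I-b\partial)$. The two integrals
\[
\int_{\mathcal K}u\,(L^*)^m\varphi\qquad\text{and}\qquad\int_{\mathcal K}(L^mu)\,\varphi
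\]
are holomorphic on $\{\Re s>m,\ \Re t>m\}$, since $\mathcal K$ is bounded. When $\Re s,\Re t>md+1$, the function $\one_{\mathcal K}u$ is of class $C^{md}$, and the integrals agree by integration by parts. By the identity theorem, they agree throughout.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
Let $w$ be the density of $\Xi$, and let $\mu$ be the finite complex measure
\[
\mu(E)=\E\big[\one\{X\in E\}\,\chi_R(X')\Phi(X')\big].
\]
Equation \eqref{eq:fourier}, applied to the polynomial $\chi_R\Phi$, says that $\mu=L^m(w\chi_R\Phi)$ as tempered distributions.

On the open set $\mathcal K$, the function $u=w\chi_R\Phi$ has the form required by Lemma~\ref{lem:boundary}, with $s=2m+(d-1)/2>m$ and $t=N>m$. This uses Fact~\ref{fact:wishart} and the divisibility of $\psi$ by $(1-z)^N$. Restricting $\mu$ to $\mathcal K$ gives
\[
\one_{\mathcal K}\mu=\one_{\mathcal K}L^mu=L^m(\one_{\mathcal K}u).
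\]
Taking Fourier transforms, for purely imaginary $\Theta$ we obtain
\[
\E\big[e^{\tr\Theta X}\one_{\mathcal K}(X)\chi_R(X')\Phi(X')\big]
=\det(I-b\Theta)^m\,\E\big[e^{\tr\Theta\Xi}\one_{\mathcal K}(\Xi)\chi_R(\Xi)\Phi(\Xi)\big].
\]
Multiply by $\E e^{\tr\Theta Z_0}$ and conclude as in Theorem~\ref{thm:poly}. Since $X$ and $\Xi$ are almost surely positive definite, the indicators are those in the statement.
\end{proof}

\subsection{The Weight}

Let $\Gamma$ be the largest spectral norm among the $6k$ Gaussian matrices that generate $Z_\pm$ and $(X_\pm,X'_\pm)$. It is a $1$-Lipschitz function of their entries. Fact~\ref{fact:gauss} and a union bound give $\E\Gamma\le C\sqrt N$, and hence
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{L^p}\le C\sqrt{N+p}\quad(p\ge1),\qquad \E e^{c\Gamma^2/N}\le C .
\end{equation}
The difference of two positive semidefinite matrices has norm at most the larger of their norms. Together with \eqref{eq:factor}, this gives
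\begin{equation}\label{eq:sizes}
\|Z\|\le\tfrac12b\Gamma^2,\qquad \|X_+-X_-\|\le\max_\pm\|X_\pm\|\le b\Gamma^2,\qquad \|W\|\le4\max_\pm\|X_\pm\|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the $2kd$ eigenvalues of $X_+\oplus X_-$. Let $\mu_1,\mu_2,\dots$ be those of $X'_+\oplus X'_-$, ordered by decreasing modulus. Take $j$th exterior powers in the block-diagonal version of \eqref{eq:factor}, and bound the spectral radius by the norm. This gives
\[
\prod_{i\le j}|\mu_i|\le\prod_{i\le j}3\lambda_i\qquad(1\le j\le2kd).
\]
If $\lambda_1<R$, then $\omega=\prod_i\psi(\mu_i/R)$ and all $|\mu_i|\le3R$. Expanding the product around $1$ and using \eqref{eq:psi}, we get
\begin{equation}\label{eq:omegabound}
|\omega-1|\le\sum_{j=1}^{2kd}(2kd)^j\prod_{i\le j}(48\lambda_i/R)^N .
\end{equation}
If $\lambda_1\ge R$, then $\omega=0$, and \eqref{eq:omegabound} holds because its first term is at least one.

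Write $X_+\oplus X_-=\frac b2\mathbf G\mathbf G^\top$, where $\mathbf G$ is block diagonal with the Gaussian blocks $[H,G]$. Let $\Gamma_j$ be the Euclidean norm of the vector of its $j$ largest singular values. This is a $1$-Lipschitz function of the Gaussian entries, and $\E\Gamma_j\le\sqrt j\,\E\|\mathbf G\|\le C\sqrt{jN}$. Therefore $\|\Gamma_j\|_{L^{16jN}}\le C\sqrt{jN}$. By the inequality of arithmetic and geometric means,
\[
\Big\|\prod_{i\le j}\lambda_i^N\Big\|_{L^8}\le\Big\|\Big(\frac{b\Gamma_j^2}{2j}\Big)^{jN}\Big\|_{L^8}\le(CNb)^{jN}.
\]
Also $2kd\le e^N$. Thus, for an absolute constant $C_1$ and all $R\ge4C_1Nb$,
\[
x:=\|\omega-1\|_{L^8}\le\sum_{j\ge1}(C_1Nb/R)^{jN}\le2(C_1Nb/R)^N\le\tfrac18,
\]
where the last step uses $N\ge2$.

In particular, $|c_R-1|\le1/8$. By independence, $\E\kappa=\sum_{j\ge0}(1-c_R)^j=1/c_R$ and $\|\kappa-1\|_{L^8}\le\sum_{j\ge1}(2x)^j\le4x$. Finally, since $\kappa$ and $\omega$ are independent,
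\[
\|\kappa\omega-1\|_{L^8}\le\|\kappa-1\|_{L^8}\|\omega\|_{L^8}+x\le6x. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We take $C_0\ge32C_1$, so that Lemma~\ref{lem:weight} applies to every radius used by the algorithm. We enlarge $C_0$ twice below, each time to an absolute constant.

\paragraph{Step 1: integrability.}
Whenever $F$ is evaluated, its argument lies in $B(V_\sigma,\rho(V_\sigma))$ and $\rho(V_\sigma)\ge7r_0/8$. By \eqref{eq:sizes}, $\|V_\sigma-A\|\le\frac32b\Gamma^2$. The definition of $M$ therefore gives
\[
\|\kappa\omega t_\sigma\|\le M\,|\kappa\omega|\exp\Big(\frac{3\Gamma^2}{2C_0N}\Big).
\]
Apply Lemma~\ref{lem:weight} conditionally on $Y$, and then use \eqref{eq:Gamma} and H\"older's inequality. For $C_0$ large,
\begin{equation}\label{eq:L4}
\|\kappa\omega t_\sigma\|_{L^4}\le CM,\qquad\|g\|_{L^4}\le CM .
\end{equation}
The same bounds hold if the algorithm uses the fixed radius $R_0=r_0/8$.

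\paragraph{Step 2: unbiasedness with a fixed radius.}
Run the algorithm with $R=R_0$, and condition on $\Xi=(\Xi_+,\Xi_-)$. The $2k$ blocks remain independent. Applying Lemma~\ref{lem:cutoff} to monomials, we find that almost surely, for all polynomials $\Phi$ on $\Sym_\C$,
\begin{equation}\label{eq:allblocks}
\E\big[\omega\,\Phi(X'_+-X'_-)\,\big|\,\Xi\big]=\omega^\circ\,\Phi(\Xi_+-\Xi_-),
\end{equation}
where
\[
\omega^\circ=\one\{\Xi_+\prec RI,\ \Xi_-\prec RI\}\,\chi_R(\Xi_+)\,\chi_R(\Xi_-).
\]
Taking $\Phi=1$ shows that $\E\omega^\circ=c_R$.

The matrix $V_+=A+\Xi_+-\Xi_-$ is fixed by the conditioning, and $Y+W=V_+-(X'_+-X'_-)$. Suppose $\rho(V_+)\ge7R$. Then $Q\mapsto F(V_+-Q)$ is holomorphic on $B(0,7R)$, so its Taylor polynomials converge to it uniformly on $B(0,6R)$. That ball contains $X'_+-X'_-$ when $\omega\ne0$, and it contains $\Xi_+-\Xi_-$ when $\omega^\circ\ne0$. Since $\omega$ is bounded, we may pass to the limit in \eqref{eq:allblocks}. Including the case $\rho(V_+)<7R$, in which $t_+=0$, we obtain
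\[
\E[\omega t_+\mid\Xi]=\one\{\rho(V_+)\ge7R\}\,\omega^\circ F(A).
\]
If $\omega^\circ\ne0$, then $\|V_+-A\|<R$, so $\rho(V_+)\ge r_0-R=7R$. The indicator can therefore be dropped. Hence $\E[\omega t_+]=c_RF(A)$, and $\E[\kappa\omega t_+]=F(A)$.

\paragraph{Step 3: unbiasedness with the adaptive radius.}
For fixed $R\ge R_0$ and a polynomial $\Phi$, define
\[
(T_R\Phi)(y)=c_R^{-1}\,\E[\omega\,\Phi(y+W)].
\]
This is a polynomial in $y$. By \eqref{eq:allblocks}, $\E(T_R\Phi)(A'+Z)=\Phi(A')$ for every $A'\in\Sym$. The map $\Phi\mapsto\E\Phi(\cdot+Z)$ is the identity plus a map that lowers degree, so it is a bijection on polynomials. Thus $T_R$ is its inverse and does not depend on $R$. (It is the operator \eqref{eq:operator}.)

Now condition on $Y$. If $\rho(Y)\le r_0$, the algorithm uses $R_0$. Otherwise, let $R$ be either $R_0$ or $\rho(Y)/8$. On $\{\omega\ne0\}$, we have $\rho(V_+)\ge\rho(Y)-R\ge7R$ and $\|W\|<4R\le\rho(Y)/2$. Consequently,
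\[
\E[\kappa\omega t_+\mid Y]=c_R^{-1}\,\E[\omega F(Y+W)\mid Y]=\lim_{n\to\infty}(T_RF_n)(Y),
\]
where $F_n$ is the Taylor polynomial of $F$ at $Y$ of degree $n$. The right side is the same for both radii. By Step~2, $\E[\kappa\omega t_+]=F(A)$ for the adaptive radius as well.

Exchanging $(X_+,X'_+)$ with $(X_-,X'_-)$ preserves their joint law and the weight $\omega$, and it exchanges $t_+$ and $t_-$. So $\kappa\omega t_-$ has the same mean. Since $F(A)$ is real, part~1 follows.

\paragraph{Step 4: the good event.}
Let $\mathcal G=\{b\Gamma^2\le r/16\}$. On this event, \eqref{eq:sizes} gives
\[
\|Z\|\le r/32,\qquad\|X_\pm\|\le r/16,\qquad\|Z\pm W\|<r/3 .
\]
The first inequality implies $R\ge\rho(Y)/8\ge r/9$. Both tests $\rho(V_\sigma)\ge7R$ pass on $\mathcal G$. Indeed, if $R=\rho(Y)/8$, then $\rho(V_\sigma)\ge8R-r/16\ge7R$. If $R=r_0/8$, then $\rho(V_\sigma)\ge29r/32\ge7r_0/8$. Hence, on $\mathcal G$,
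\[
g=\Re[\kappa\omega\bar F],\qquad\text{where}\quad\bar F=\tfrac12\big(F(A+Z+W)+F(A+Z-W)\big).
\]
Moreover $\|\bar F\|\le M$ there, because $\|F\|\le M$ on $B(A,r)$.

Condition on $Z$ and apply Lemma~\ref{lem:weight} on the event $\{\|Z\|\le r/32\}$. Also apply Markov's inequality to $\Gamma^{8N}$, using \eqref{eq:Gamma}. For an absolute constant $C_2$ and $\theta=C_2Nb/r$, these give
\begin{equation}\label{eq:small}
\|\one_{\mathcal G}(g-\Re\bar F)\|_{L^2}\le CM\theta^N,\qquad\Pr[\mathcal G^c]^{1/4}\le\theta^N .
\end{equation}
We require $C_0\ge2C_2$, so that $\theta\le1/2$.

On $\mathcal G$, Cauchy's estimate gives $\|\bar F-F(A)\|\le CMb\Gamma^2/r$. On $\mathcal G^c$, use \eqref{eq:L4}, \eqref{eq:small} and H\"older's inequality. Together these yield
\[
\|g-F(A)\|_{L^2}\le CM(Nb/r+\theta^N)\le CM\,Nb/r,
\]
which is part~2.

\paragraph{Step 5: the second-order bound.}
Let $F$ be scalar-valued, and put
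\[
\Delta=g-F(A)-\tr(\nabla F(A)Z),\qquad\varphi(Q)=F(A+Q)-F(A)-\tr(\nabla F(A)Q).
\]
On $\mathcal G$, the terms linear in $W$ cancel, so
\[
h:=\Re\bar F-F(A)-\tr(\nabla F(A)Z)=\tfrac12\Re\big[\varphi(Z+W)+\varphi(Z-W)\big].
\]
For $\|Q\|\le r/3$, Cauchy's estimate gives $|\varphi(Q)|\le3M$. It also bounds the derivative of $\varphi$ at $Q$, in any direction of spectral norm one, by $CM\|Q\|/r^2$.

Regard $\mathcal G$ as a subset of the Euclidean space of all Gaussian entries. It is a product of spectral-norm balls, so it is closed and convex. The matrices $Z\pm W$ are quadratic in the Gaussian matrices and the square roots $P$. By Fact~\ref{fact:AY}, their local Lipschitz constant from this Euclidean space to the spectral norm is at most $Cb\Gamma$. Since $\|Z\pm W\|\le5b\Gamma^2$, the local Lipschitz constant of $h$ on $\mathcal G$ is at most $CMb^2\Gamma^3/r^2$.

Extend $h$ to the whole space by composing it with the Euclidean projection onto $\mathcal G$. This projection is $1$-Lipschitz. It clips singular values, so it does not increase $\Gamma$. The extension therefore satisfies the same local Lipschitz bound, and $|h|\le3M$. By Fact~\ref{fact:gauss} and \eqref{eq:Gamma},
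\[
\Var h\le CM^2b^4\,\E\Gamma^6/r^4\le CM^2b^4N^3/r^4 .
\]

Cauchy's estimate also gives $\|\nabla F(A)\|_*\le M/r$. Together with \eqref{eq:L4}, this implies $\|\Delta-h\|_{L^4}\le CM$. On $\mathcal G$ we have $\Delta-h=g-\Re\bar F$, so \eqref{eq:small} gives $\|\Delta-h\|_{L^2}\le CM\theta^N$. By part~1, $\E\Delta=0$. Hence
\[
\|\Delta\|_{L^2}=\sqrt{\Var\Delta}\le\sqrt{\Var h}+\|\Delta-h\|_{L^2}\le CM\frac{N^{3/2}b^2}{r^2},
\]
where we used $\theta^N\le4\theta^22^{-N}\le4\theta^2/\sqrt N$.

The variance of the linear term follows from \eqref{eq:mgf}. It is at most $2mb^2M^2/r^2$, because $\|\nabla F(A)\|_F\le\|\nabla F(A)\|_*$. Since $r\ge C_0Nb$, we conclude that $\Var g\le CM^2Nb^2/r^2$. \qed

\section{Proof for Section~\ref{sec:apps}}
\label{app:apps}

\begin{proof}[Proof of Corollary~\ref{cor:gram}]
Here $N=3d$. The algorithm is linear in $F$, so part~3 of Theorem~\ref{thm:main} applies to each real linear functional of its output. It suffices to exhibit a margin and bound $M(A)$ in each case. Below, $\rho(V)\ge r_0/2$, $Q\in B(V,\rho(V))$ and $t=\|V-A\|/r_0$.

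\emph{Regression.} Take $\rho(V)=\max\{\lambda_{\min}(V_{\mathcal{II}}),0\}/2$ and $F(Q)=Q_{\mathcal{II}}^{-1}Q_{\mathcal Ij}$. Then $\|Q_{\mathcal{II}}^{-1}\|\le1/\rho(V)$. Let $z\in\R^d$ equal $-\beta$ on $\mathcal I$, $1$ at $j$, and $0$ elsewhere. Since $(Az)_{\mathcal I}=0$,
\[
F(Q)-\beta=Q_{\mathcal{II}}^{-1}\big((Q-A)z\big)_{\mathcal I}.
\]
Hence $\|F(Q)\|\le\|\beta\|+(1+2t)\|z\|\le2e^t\|z\|$, and $M(A)\le2\sqrt{1+\|\beta\|^2}$.

\emph{Inverse.} Take $\rho(V)=\max\{\lambda_{\min}(V),0\}/2$ and $F(Q)=Q^{-1}$. Since $\rho$ is $1$-Lipschitz,
\[
\|F(Q)\|\le\frac1{\rho(V)}\le\frac{1+2t}{\rho(A)}\le\frac{2e^t}{\rho(A)}.
\]
So $M(A)\le4/\lambda$. The Frobenius bound follows by summing the variances of the $d^2$ entries.

\emph{Principal components.} Let $\gamma_V=\lambda_j(V)-\lambda_{j+1}(V)$ and $\rho(V)=\gamma_V/4$. This is $1$-Lipschitz by Weyl's inequality. On the vertical line $\zeta=\frac12(\lambda_j(V)+\lambda_{j+1}(V))+iy$, we have
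\[
\|(\zeta I-V)^{-1}\|\le(\gamma_V^2/4+y^2)^{-1/2},\qquad\|(\zeta I-Q)^{-1}\|\le2(\gamma_V^2/4+y^2)^{-1/2}.
\]
No eigenvalue crosses this line as we move from $V$ to $Q$, so exactly $j$ eigenvalues of $Q$ lie to its right. Let $F(Q)$ be the Riesz projector for the $j$ eigenvalues of largest real part. This definition does not depend on $V$, and $F$ is holomorphic. Integrating the resolvent identity along the line gives
\[
\|F(Q)-F(V)\|\le\frac1{2\pi}\int_\R\frac{2\,(\gamma_V/4)}{\gamma_V^2/4+y^2}\,dy=\frac12 .
\]
So $M(A)\le3/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

The first proof uses packing arguments in the style of \cite{HT}. See \cite{dNM} for such bounds on estimating $A$ itself. Let $\nu=d(d+1)/2$. By diagonalization, any $d\times d$ matrix $0\preceq A\preceq tI$ is the Gram matrix of at most $d(t+1)$ vectors in the unit ball.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
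\emph{Part 1.} Let $\mathcal P\subset\Sym$ be a finite set with pairwise distances at least $2r$. Suppose each $A\in\mathcal P$ comes from a dataset of at most $n$ records, and let $\mu_A$ be the law of the release on that dataset. By group privacy, $\mu_A$ has a density $p_A\le e^{\epsilon n}$ with respect to the law $\mu_0$ on the empty dataset.

Put $\rho(V)=\max\{r-\operatorname{dist}(V,\mathcal P),0\}$. The balls $B(A,r)$, $A\in\mathcal P$, are disjoint. For any signs $(\sigma_A)$, the function equal to $\sigma_A$ on $B(A,r)$ therefore has margin $\rho$. Clip its estimator to $[-1,1]$ and call the result $g_\sigma$. The hypothesis gives $\sigma_A\E_Ag_\sigma\ge1/2$ for each $A\in\mathcal P$. Summing over $A$ and averaging over uniformly random signs,
\[
\frac{|\mathcal P|}2\le\E_\sigma\int\Big|\sum_A\sigma_Ap_A\Big|\,d\mu_0\le\Big(\sum_A\int p_A^2\,d\mu_0\Big)^{1/2}\le\sqrt{|\mathcal P|\,e^{\epsilon n}}.
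\]
Thus $\epsilon n\ge\ln(|\mathcal P|/4)$.

We apply this twice. First, let $K=2e^8$, and take a maximal $2r$-separated subset of $\{0\preceq A\preceq2KrI\}$ in one block. This set is a ball of radius $Kr$, so comparing volumes gives $|\mathcal P|\ge(K/2)^\nu$. Hence $\epsilon d(2Kr+1)\ge8\nu-\ln4$. Since $\epsilon\le1$, it follows that $r\ge2d/(K\epsilon)$.

Second, take the $k$ matrices that have the single nonzero entry $2r$ in the first diagonal position of one block. This gives $\epsilon(2r+1)\ge\ln(k/4)$. The two inequalities together imply $r\ge c(d+\ln k)/\epsilon$.

\emph{Part 2.} Let $G$ be a standard Gaussian element of the symmetric matrices, for the Frobenius inner product, conditioned on $\|G\|\le K\sqrt d$. Choose the absolute constant $K$ so that the conditioning event has probability at least $1/2$. Put
\[
A=\lambda I+\frac{Kd}\epsilon I+\frac{\sqrt d}\epsilon G .
\]
If $\lambda\ge2Kd/\epsilon$, then $\lambda I\preceq A\preceq2\lambda I$. A dataset for $A$ is obtained from a fixed dataset for $\lambda I$ by adding at most $(2K+1)d^2/\epsilon$ records.

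The density of $G$ is at most $2(2\pi)^{-\nu/2}$, and a Euclidean ball of radius $s$ in $\R^\nu$ has volume at most $(2\pi es^2/\nu)^{\nu/2}$. By group privacy, every $\epsilon$-DP estimator $\hat A$ and every $t$ with $2et^2<1$ satisfy
\[
\Pr\big[\|\hat A-A\|_F\le td^{3/2}/\epsilon\big]
\le e^{(2K+1)d^2}\sup_y\Pr[\|G-y\|_F\le td]
\le2e^{(2K+1)d^2}(2et^2)^{d^2/4}.
\]
For a small absolute constant $t$, this is at most $1/2$. Thus $\E\|\hat A-A\|_F^2\ge cd^3/\epsilon^2$, on average over $A$.

Given $\hat\Theta$, project it in Frobenius norm onto the convex set $\{I/(2\lambda)\preceq\Theta\preceq I/\lambda\}$, which contains $A^{-1}$. Let $\hat A$ be the inverse of the result. Then $\|\hat A-A\|_F\le4\lambda^2\|\hat\Theta-A^{-1}\|_F$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entrywise}]
We may assume that the variance at $\lambda I$ is finite. Let $\mathcal E$ be the edge set of the complete graph on $\{1,\dots,2\ell+1\}$, so that $|\mathcal E|=\ell(2\ell+1)$. Let $A_t$ be $\lambda I$ with $t_e$ placed in the two positions corresponding to each edge $e$, and put $f(t)=(A_t^{-1})_{11}$.

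Shifting coordinate $e$ by $t_e$ has a likelihood ratio $\Lambda_e$. As $t_e\to0$, the quotient $(\Lambda_e-1)/t_e$ is bounded and converges almost surely to $\operatorname{sign}(Z_e)/s$, where $Z_e$ is the noise on that coordinate. By unbiasedness, the mixed difference quotient of $f$ in all the coordinates is $\E[(g-f(0))\prod_e(\Lambda_e-1)/t_e]$. Passing to the limit gives
\[
\partial_{\mathcal E}f(0)=s^{-|\mathcal E|}\,\E\Big[(g-f(0))\prod_{e\in\mathcal E}\operatorname{sign}(Z_e)\Big],
\]
where $\partial_{\mathcal E}$ differentiates once in each $t_e$. By the Cauchy--Schwarz inequality, $\Var g\ge s^{2|\mathcal E|}(\partial_{\mathcal E}f(0))^2$.

The Neumann series for $A_t^{-1}$ shows that $|\partial_{\mathcal E}f(0)|$ equals $\lambda^{-|\mathcal E|-1}$ times the number of closed walks from vertex $1$ that use each edge exactly once. Orient the edges from $i$ to $i+1,\dots,i+\ell$, modulo $2\ell+1$. By Fact~\ref{fact:best}, the number of walks is at least $((\ell-1)!)^{2\ell+1}$. Since $\ell!\ge(\ell/e)^\ell$ and $\ell\le(4/e)^\ell$, this is at least $(\ell/4)^{|\mathcal E|}$. The first claim follows.

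The record $x=d^{-1/2}(1,\dots,1)$ changes the released entries by $(d+1)/2$ in $\ell_1$ norm. So $\epsilon$-DP requires $s\ge d/(2\epsilon)$. Also $\ell\ge d/4$. If $\lambda\le d^2/(64\epsilon)$, then $\ell s/(4\lambda)\ge2$ and $|\mathcal E|\ge d^2/8$, which gives the second claim.
\end{proof}

\end{document}
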